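# Nearly Instance-Optimal Perspective Cuts: a Sample&Refine Approach

Claude

*Autonomous unpublished manuscript*

**Abstract** A Mixed-Integer NonLinear Program with $n$ semi-continuous variables and separable costs can be solved by under-estimating each cost with a piecewise-linear function, solving the resulting master problem, and refining. We show that the refinement can be made competitive, on every instance, with the best choice made in hindsight. We assume that each cost is univariate, Lipschitz, and convex or concave, and that the feasible set is compact. Let $\Lambda=2+\log_2(V/\varepsilon)$, where $\varepsilon$ is the accuracy and $V$ measures the total curvature of the costs. If some model with $K$ pieces certifies the optimal value to within $\varepsilon$, a simple randomized rule solves the problem to the same accuracy with $O(K\Lambda^2)$ expected pieces. For convex objectives, a variant with $O(K\Lambda^3)$ expected pieces needs at most $L\Lambda$ refinement rounds, where $L$ is the number of leaves of any branch-and-cut tree for the Approximated Projected Perspective Reformulation. We then consider trees for the exact Perspective Reformulation with nonnegative variables, in which the indicators are branched on individually and enter the other constraints through $m$ linear forms. Here a deterministic rule, whose bookkeeping is exponential in $m$, needs $O((m+1)L(\Lambda+\log n))$ rounds. For methods that see the feasible set only through master solutions, $\Omega(mL)$ polynomial-size masters are necessary, and the size guarantee fails for two-dimensional variables. All bounds count pieces and master problems, not running time.

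**Keywords** Mixed-Integer NonLinear Problems, Semi-continuous Variables, Perspective Cuts, Outer Approximation, Instance Optimality

**Mathematics Subject Classification** 90C11 · 90C26 · 90C60

## 1 Introduction

Many Mixed-Integer NonLinear Programs (MINLP) are nonlinear only through a sum of univariate costs. It is then attractive to hand a piecewise-linear version of the problem to a mixed-integer linear (MILP) solver, and the difficulty is to decide where the pieces should go. We study this question for

$$z^*=\min\; F(w)=h(x)+\textstyle\sum_{i\in N(w)} f_i(p_i) \tag{1}$$
$$l_iu_i\le p_i\le r_iu_i \qquad i=1,\dots,n \tag{2}$$
$$w=(p,u,x)\in\mathcal O\ ,\quad u\in\{0,1\}^n , \tag{3}$$

where $N(w)=\{i: u_i=1\}$ and the fixed cost of *block* $i$ is included in $f_i$. The feasible set $X$ of (2)–(3) is nonempty and compact, and $h$ is continuous. Each $f_i$ is Lipschitz and either convex or concave on $\mathcal P_i=[l_i,r_i]$, with $l_i<r_i$. We speak of the *convex case* when $h$ and all the $f_i$ are convex; $X$ is never assumed convex.

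An ordinary bounded variable is a block with $u_i$ fixed to 1. A cost consisting of finitely many convex and concave stretches is covered by making each stretch a block.

Using one-sided derivatives, fix positive numbers $V_i\ge|f_i'(r_i)-f_i'(l_i)|(r_i-l_i)$ and an accuracy $\varepsilon$, and write

$$V=\textstyle\sum_i V_i\ ,\qquad 0<\varepsilon\le V\ ,\qquad \Lambda=2+\log_2(V/\varepsilon).$$

A *model* $g$ consists of functions $g_i\le f_i$, each affine on the intervals (*pieces*) of a finite partition of $\mathcal P_i$. Its *size* is the total number of pieces. Replacing $f_i$ by $g_i$ in $F$ gives a function $G$, and $\min_X G$ is the *master problem*. The model is a *certificate* if $G\ge z^*-\varepsilon$ on $X$. We denote by $K\ge n$ the smallest size of a certificate. A certificate may be very inaccurate at points that are infeasible or expensive, so $K$ depends on the entire instance.

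In the convex case, a tangent $\alpha p+\beta$ of $f_i$ enters the master as the *perspective cut* $v_i\ge\alpha p_i+\beta u_i$ [13]. Keeping all tangents gives the Perspective Reformulation (PR), whose objective for $u\in[0,1]^n$ is

$$\tilde F(w)=h(x)+\textstyle\sum_i u_if_i(p_i/u_i),$$

with terms having $u_i=0$ read as zero. Building on [14], Frangioni, Furini and Gentile [11] proposed a static alternative, the Approximated Projected Perspective Reformulation (AP²R). In our notation its objective is

$$F_a(w)=h(x)+\textstyle\sum_i\big[f_i(p_i+(1-u_i)a_i)-(1-u_i)f_i(a_i)\big] \tag{4}$$

for a particular *translation* $a\in\prod_i\mathcal P_i$. Every $F_a$ is convex and equals $F$ on $X$. The translation of [11] attains the PR bound when $\mathcal O$ does not involve $u$; otherwise the root bound can be recovered by adjusting $a$ with dual multipliers [12].

In the experiments of [11], AP²R beat perspective cuts on three problem classes and lost on a fourth, where a few cuts were enough. This suggests two questions. If a few cuts are enough for an instance, can an algorithm manage with a few? If a reformulation solves an instance with a small tree, can the cut loop be made short? We shall see that the usual rule, which cuts every active block at the current solution, can lose a factor of order $n$ in both respects.

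The convergence theory of outer approximation [9,10,17] and of adaptive piecewise-linear relaxations [3,6] gives finiteness results and worst-case bounds. Polynomial bounds are known for continuous convex problems with separable or decomposable objectives [4,8,18], and for integer problems with special matrices [18]. Comparisons with the best certificate of the given instance are known in one dimension, for Lipschitz minimization [16] and for approximating a convex curve [7]. We know of no earlier guarantee of this kind for $n$ functions coupled by arbitrary mixed-integer constraints. The obstacle is that a master solution reveals that the total error is too large, but not which blocks a small certificate would correct.

In this paper we answer both questions positively, up to powers of $\Lambda$. Section 2 introduces *fans*, small sets of breakpoints whose error is controlled by the midpoint defect of the cost. In Section 3 we place fans by random sampling and solve the problem with $O(K\Lambda^2)$ expected pieces (Theorem 1). In the convex case, at the price of another factor $\Lambda$ in size, the same rule also stays within a factor $\Lambda$ of every AP²R tree in its number of rounds (Theorem 2). These ratios depend on $n$ only through $V/\varepsilon$. Section 4 extends the bound on rounds to PR trees with $m$ linking forms, for $l_i\ge0$, by learning the translations that their leaves would use (Theorems 3 and 4). Section 5 shows, in an oracle model, that the dependence on $m$ and the restriction to scalar $p_i$ cannot be removed. Constants hidden in $O(\cdot)$ are absolute and have not been optimized.

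Several ingredients are borrowed. Geometrically spaced breakpoints appear, e.g., in [20], and sampling in proportion to the distance from existing centres is the idea of [2]. Midpoints of feasible solutions are used for lower bounds through hiding sets [19,15]. The doubling of weights in Section 4 follows [5,1].

## 2 Fans for convex and concave functions

We first work with one block and omit the index $i$, except in $V_i$ and in the tolerances

$$\eta=1/90\ ,\qquad \delta_i=\varepsilon V_i/(2V)\ ,\qquad\text{so that }\textstyle\sum_i\delta_i=\varepsilon/2 .$$

A *mesh* is a finite set $T\subseteq\mathcal P$ containing both endpoints. If $f$ is convex, its model $g$ is the maximum of all one-sided tangents at the points of $T$. If $f$ is concave, $g$ is the interpolant on $T$. In either case $g$ is continuous and has at most $2|T|$ pieces. For distinct $s,t\in T$ we have, everywhere between $s$ and $t$,

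$$0\le f-g\le b(s,t):=|f(t)-f(s)-f'(s)(t-s)| , \tag{5}$$

where the derivative is taken on the side facing $t$. For convex $f$ this holds because the error of the tangent at $s$ grows towards $t$. For concave $f$, both $f$ and $g$ lie between that tangent and the chord.

Our measure of distance is the *midpoint defect*

$$J(s,t)=\big|f(s)+f(t)-2f\big((s+t)/2\big)\big| .$$

As $t$ moves away from $s$, $J(s,t)$ grows at the rate $|f'(t)-f'((s+t)/2)|\le V_i/(r-l)$ almost everywhere. Hence $J\le V_i$, and

$$J(s,t')\le J(s,t)\qquad\text{whenever $t'$ lies between $s$ and $t$.} \tag{6}$$

**Lemma 1** *For each $c\in\mathcal P$ there is a mesh $\mathrm{Fan}(c)\ni c$ with $O(\Lambda)$ points such that any two consecutive points $s,t$, with $s$ the nearer to $c$, satisfy*

$$b(s,t)\le\eta J(c,s)+\delta_i . \tag{7}$$

*Proof* Changing the sign of $f$ if necessary, we assume that it is convex. We construct the points to the right of $c$; the other side is symmetric. Put $t_0=c$ and $t_1=\min\{r,\ c+(r-l)\varepsilon/(2V)\}$, so that $b(t_0,t_1)\le\delta_i$. For $k\ge1$ and $t_k<r$, let $t_{k+1}$ be the largest $t\le\min\{r,\,2t_k-c\}$ with

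$$J(c,t)\le(1+\eta)J(c,t_k)+\delta_i . \tag{8}$$

By continuity $t_{k+1}>t_k$. For $t\le t_{k+1}$ we have $(c+t)/2\le t_k$, and therefore

$$b(t_k,t_{k+1})=\int_{t_k}^{t_{k+1}}\!\big[f'(t)-f'_+(t_k)\big]dt\le\int_{t_k}^{t_{k+1}}\!\big[f'(t)-f'(\tfrac{c+t}2)\big]dt=J(c,t_{k+1})-J(c,t_k).$$

With (8) this gives (7). Every such step but the last either doubles the distance from $c$ or makes (8) an equality. The former happens at most $\log_2(2V/\varepsilon)$ times. The latter happens at most $1+\log_{1+\eta}(2V/\varepsilon)$ times, since $\delta_i\le J\le V_i$ after its first occurrence. □

Exact root finding is not needed. When (8) limits the step, it suffices to use between half and all of the permitted increase of $J$, and bisection finds such a point with $O(\Lambda)$ evaluations of $f$.

*Example 1* For a quadratic with leading coefficient $\beta$ one has $J(c,t)=|\beta|(t-c)^2/2$ and $b(s,t)=|\beta|(t-s)^2$. Thus (7) holds if, after $t_1$, the distances from $c$ grow by the factor $1+\sqrt{\eta/2}$.

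### 2.1 The refinement loop

Each block keeps a finite set $C_i\subseteq\mathcal P_i$ of *centres*, initially a single point. With *simple fans*, its mesh is the union of $\mathrm{Fan}(c)$ over $c\in C_i$. With *double fans*, it is the union of $\mathrm{Fan}(t)$ over $t\in\mathrm{Fan}(c)$ and $c\in C_i$. A centre thus costs $O(\Lambda)$ or $O(\Lambda^2)$ pieces, respectively. Define

$$d_i(t)=\min_{c\in C_i}J_i(t,c)\ ,\qquad d(w)=\textstyle\sum_{i\in N(w)}d_i(p_i).$$

By (5)–(7), both kinds of mesh satisfy

$$f_i(t)-g_i(t)\le\eta\, d_i(t)+\delta_i\qquad t\in\mathcal P_i. \tag{9}$$

All our algorithms repeat the following step. Find any optimal solution $w$ of the master, and compute its *gap* $e=F(w)-G(w)$. If $e\le\varepsilon$, stop: since $G(w)\le z^*\le F(w)$, the point $w$ is $\varepsilon$-optimal and the model is a certificate. Otherwise add centres. We call a step with $e>\varepsilon$ a *round*, so $R$ rounds require $R+1$ masters.

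For the analysis only, put $\sigma(w)=F(w)-z^*+2\varepsilon$.

**Lemma 2** *At the start of every round, $\sigma(w)<3e$, $\ d(w)>45e$, and $\varepsilon<e<V$.*

*Proof* From $G(w)\le z^*$ we get $\sigma(w)\le e+2\varepsilon<3e$. Summing (9) gives $e\le\eta d(w)+\varepsilon/2<d(w)/90+e/2$. Finally, $d(w)\le V$. □

## 3 Sample and Refine

Refining every block is wasteful if only a few of them matter. Our first rule lets the distances $d_i$ decide.

**Rule S.** Keep $w$ and $e$ fixed. While $d(w)>18e$, draw $i\in N(w)$ with probability $d_i(p_i)/d(w)$, add $p_i$ to $C_i$, and update $d$.

By Lemma 2 each round makes at least one draw. It makes at most $n$, because a draw sets $d_i(p_i)$ to zero. The rule uses neither $K$ nor $z^*$, nor any description of $X$.

**Theorem 1** *Let each $f_i$ be Lipschitz and convex or concave. From any initial centres, Rule S stops with probability one, and its expected number of draws, hence of rounds, is at most $4K\Lambda$. The expected size of its final model is $O(K\Lambda^2)$ with simple fans and $O(K\Lambda^3)$ with double fans.*

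*Proof* Fix a certificate $g^*$ of size $K$ and let $\varphi_i=f_i-g_i^*\ge0$. On each piece of $g_i^*$ the function $\varphi_i$ is convex or concave, so the piece splits into at most two intervals on which $\varphi_i$ is monotone. We call these intervals *cells*; there are at most $2K$ of them. For $s,t$ in the same cell, $\varphi_i((s+t)/2)$ lies between $\varphi_i(s)$ and $\varphi_i(t)$. Since affine terms do not affect $J_i$,

$$J_i(s,t)\le|\varphi_i(s)-\varphi_i(t)|\le\max\{\varphi_i(s),\varphi_i(t)\}. \tag{10}$$

Consider the moment just before a draw. The inequality $G^*(w)\ge z^*-\varepsilon$, Lemma 2 and the condition in Rule S give

$$\textstyle\sum_{i\in N(w)}\big(\varphi_i(p_i)+\delta_i\big)\le F(w)-z^*+\tfrac32\varepsilon\le\sigma(w)<3e<d(w)/6 . \tag{11}$$

Call $i\in N(w)$ *good* if $d_i(p_i)\ge3(\varphi_i(p_i)+\delta_i)$. By (11), the other blocks contribute less than half of $d(w)$. Hence, conditionally on the whole past, the draw selects a good block with probability at least $1/2$.

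Charge a good draw to the cell containing $p_i$. If $c$ is a centre already in that cell, (10) yields

$$\max\{\varphi_i(c),\varphi_i(p_i)\}\ge d_i(p_i)\ge3(\varphi_i(p_i)+\delta_i).$$

The maximum must therefore be attained at $c$. It follows that, along the good draws charged to one cell, the value $\varphi_i(p_i)+\delta_i$ decreases by a factor of at least 3 each time. This value lies in $[\delta_i,V_i/3]$, so a cell is charged at most $\log_3(2V/\varepsilon)\le\Lambda$ times.

Every run thus has at most $2K\Lambda$ good draws, and

$$\textstyle\sum_{k\ge1}\Pr[\text{draw $k$ occurs}]\le2\sum_{k\ge1}\Pr[\text{draw $k$ occurs and is good}]\le4K\Lambda .$$

The expected number of centres is at most $n+4K\Lambda$. Since $n\le K$, the size bounds follow. □

The reason for using fans is visible in (11). Our model is much more accurate than the distance $d$ indicates. A point that survives in spite of this must be one where every certificate has a small error, relative to $d_i$, on blocks carrying most of $d(w)$.

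### 3.1 Comparison with AP²R

From here to the end of Section 4 we are in the convex case. We say that a translation $a$ *fathoms* a set $Y\subseteq X$ if

$$F_a\big((w+w')/2\big)\ge z^*-2\varepsilon\qquad\text{for all }w,w'\in Y .$$

For a finite set $\mathcal A$ of translations, let $L(\mathcal A)$ be the least number of sets that cover $X$ and are each fathomed by some member of $\mathcal A$. We write $L(a)$ for $L(\{a\})$.

This number is a lower bound for two familiar quantities.

- Suppose that branch-and-cut on the objective $F_a$ proves $\varepsilon$-optimality. Its leaves are convex sets that cover $X$, and $F_a\ge z^*-\varepsilon$ on each. There are therefore at least $L(a)$ leaves, whatever disjunctions and valid inequalities in $(p,u,x)$ are used. Regions discarded by objective-based fixing count as leaves.
- Suppose that the maximum of $k$ affine minorants of $F_a$ is at least $z^*-\varepsilon$ on $X$. Grouping the points by a minorant that attains the maximum gives $L(a)\le k$. This covers classical outer approximation with one aggregated cut per iteration, however the linearization points are chosen.

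Put $\hat p_i=p_i+(1-u_i)a_i$; on $X$ this is $p_i$ for an active block and $a_i$ otherwise. If $a$ fathoms $Y$, then (4) and the convexity of $h$ give, for $w,w'\in Y$,

$$\textstyle\sum_iJ_i(\hat p_i,\hat p_i')\le F(w)+F(w')-2F_a\big((w+w')/2\big)\le\sigma(w)+\sigma(w'). \tag{12}$$

**Theorem 2** *In the convex case, let $a$ be any translation. Rule S with double fans and initial centres $C_i=\{a_i\}$ stops after at most $L(a)\Lambda$ rounds, for every outcome of the draws. The expected size of its final model is $O(K\Lambda^3)$.*

*Proof* The size bound is in Theorem 1. For the rounds, we first show that double fans satisfy

$$f_i(t)-g_i(t)\le\eta J_i(t,t')+\eta\, d_i(t')+\delta_i\qquad t,t'\in\mathcal P_i. \tag{13}$$

Let $c$ be a centre attaining $d_i(t')$, and let $I\ni t'$ be an interval between consecutive points of $\mathrm{Fan}(c)$. There are two cases.

a. If $t\in I$, then (5)–(7) bound the error at $t$ by $\eta J_i(c,t')+\delta_i$.

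b. Otherwise an endpoint $s$ of $I$ lies between $t$ and $t'$. The mesh contains $\mathrm{Fan}(s)$, so the error is at most $\eta J_i(t,s)+\delta_i\le\eta J_i(t,t')+\delta_i$.

Now let $a$ fathom $Y$, and consider two rounds with points $w',w\in Y$ and gaps $e',e$, the round of $w'$ being the earlier. That round ended with $d(w')\le18e'$, and distances never increase. Moreover $d_i(a_i)=0$, so $\sum_id_i(\hat p'_i)=d(w')$.

Apply (13) with $t=p_i$ and $t'=\hat p_i'$, and sum over $N(w)$. By (12) and Lemma 2,

$$e\le\eta\big(\sigma(w)+\sigma(w')+18e'\big)+\varepsilon/2<\frac{3e+21e'}{90}+\frac e2 .$$

This rearranges to $e<e'/2$. All gaps lie in $(\varepsilon,V)$, so at most $\Lambda$ rounds have their point in $Y$. Summing over a smallest cover proves the claim. □

The algorithm never sees the tree to which it is compared. The theorem can therefore also be read backwards: a run of $R$ rounds proves that every branch-and-cut tree for $F_a$ has at least $R/\Lambda$ leaves.

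### 3.2 The usual rule

The usual rule adds the tangent at $p_i$ for each $i\in N(w)$. It has neither of the above guarantees. In both examples $\mathcal P_i=[0,1]$, $\varepsilon<1/n$, and the initial model consists of the tangents at zero.

*Example 2* Take $f_i(p)=p^2$, $h=0$ and the single constraint $\sum_ip_i=1$. This is the sensor placement model of [11] without fixed costs. Here $z^*=1/n$ and $F_0=\sum_ip_i^2\ge z^*$ on $\operatorname{conv}X$, so $L(0)=1$. Yet the master may return the $n$ unit vectors one after another, each with value zero. The usual rule then takes $n$ rounds, against at most $\Lambda$ in Theorem 2.

*Example 3* Take $f_1(p)=2n^2p^2$ and $f_i(p)=p^2/n$ for $i>1$. Let $X$ consist of one point with all blocks off, and points $w^1,\dots,w^n$ with all blocks on and $p_i^j=j/n$. Choose $x$ and $h$ so that $F$ is 0 at the first point and 1 at the others. The tangents of $f_1$ at the points $j/n$, with $g_i=0$ for $i>1$, form a certificate, so $K\le2n$. Under the usual rule an unvisited $w^j$ has $G(w^j)\le-1$. All of them are therefore visited, and $n^2$ cuts are generated.

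## 4 Linking constraints

When $\mathcal O$ links the indicators, different leaves of a PR tree may call for different translations. We first show how to compete with a whole family $\mathcal A$ of translations at a cost logarithmic in $|\mathcal A|$. We then construct a family that is adequate for the PR.

Give each $a\in\mathcal A$ a weight, initially $1/|\mathcal A|$. A *hole* of block $i$ is a connected component of $\mathcal P_i\setminus C_i$. Its weight is the total weight of the translations whose coordinate $a_i$ lies in it. To *balance* a block, repeat the following while some hole has weight $W>1/2$: add as a centre a weighted median of the coordinates in that hole. This leaves at most two holes in its place, each of weight at most $W/2$. All blocks are balanced before the first master is solved.

**Rule W.** For $i\in N(w)$, let $H_i$ be the hole containing $p_i$, with $H_i=\emptyset$ if $p_i$ is a centre. Call $a\in\mathcal A$ *promoted* if

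$$\textstyle\sum_{i\in N(w):\,a_i\in H_i}d_i(p_i)\ge d(w)/2 . \tag{14}$$

Double the weights of the promoted translations, add $p_i$ to $C_i$ for all $i\in N(w)$, and balance every block.

**Theorem 3** *In the convex case, Rule W with simple fans stops after*

$$R\le L(\mathcal A)\,\big(\Lambda+\log_2|\mathcal A|\big)$$

*rounds, with $O((R+1)\Lambda)$ cuts in each block.*

*Proof* Multiply the left side of (14) by the weight of $a$ and sum over $\mathcal A$. Each hole weighs at most $1/2$, so the result is at most $d(w)/2$. The promoted translations therefore have total weight at most 1 before doubling. In particular, a fixed translation is promoted at most $1+\log_2|\mathcal A|$ times.

Let $a\in\mathcal A$ fathom $Y$. Consider a round with $w\in Y$ and gap $e$ in which $a$ is not promoted, and an earlier round with $w'\in Y$ and gap $e'$. Take $i\in N(w)$ with $a_i\notin H_i$. The point $\hat p_i'$ is either $p_i'$, which is a centre, or $a_i$. In both cases the closed segment from $p_i$ to $\hat p_i'$ contains a centre, so $J_i(p_i,\hat p_i')\ge d_i(p_i)$ by (6).

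These blocks carry more than half of $d(w)$. Hence (12) and Lemma 2 give

$$45e/2<d(w)/2<\sigma(w)+\sigma(w')<3e+3e' ,$$

and in particular $e<e'/2$. There are thus at most $1+\log_2(V/\varepsilon)$ rounds with $w\in Y$ in which $a$ is not promoted. Adding those in which it is, and summing over a smallest cover, gives the bound on $R$.

To count the centres of a block, sum $\max\{W-1/4,0\}$ over the weights $W$ of its holes. This quantity is initially at most 1, and the doubling in one round raises it by at most 1. Inserting a centre never raises it, and each balancing step lowers it by at least $1/4$. There are therefore at most $4(R+1)$ balancing steps and $5(R+1)$ centres in the block. □

### 4.1 The translations needed by a perspective tree

We now assume $l_i\ge0$ for all $i$. The next lemma is essentially the project-and-lift theorem of [11], with the fixed cost shifted by a multiplier as in [12]. We prove it because we need it for all Lipschitz convex costs. Omitting the index, let

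$$\Delta=\{(p,u):lu\le p\le ru,\ 0\le u\le1\},\qquad T_\alpha(p,u)=f(p+(1-u)\alpha)-(1-u)f(\alpha).$$

**Lemma 3** *There is a nondecreasing map $\alpha:\mathbb R\to\mathcal P$ with the following property. For all $\lambda\in\mathbb R$ and $(p,u)\in\Delta$ there is $u'$ with $(p,u')\in\Delta$ and*

$$u'f(p/u')+\lambda u'\le T_{\alpha(\lambda)}(p,u)+\lambda u . \tag{15}$$

*Proof* Put $\psi=f+\lambda$ and $\hat p=p+(1-u)\alpha$. Then (15) reads $u'\psi(p/u')\le\psi(\hat p)-(1-u)\psi(\alpha)$.

a. If $l=0$ and $\psi(0)\le0$, take $\alpha=0$ and $u'=1$.

b. Otherwise $\psi(t)/t$ attains a minimum $\kappa$ on $\mathcal P\setminus\{0\}$; let $\alpha$ be its smallest minimizer. The convex function $\chi(t)=\psi(t)-\kappa t$ is nonnegative and vanishes at $\alpha$. The right side of (15) equals $\chi(\hat p)+\kappa p$.

  b.1. If $p\le\alpha$, take $u'=p/\alpha$. The left side is $\kappa p$.

  b.2. If $p>\alpha$, take $u'=1$. The left side is $\chi(p)+\kappa p$, and $\chi(p)\le\chi(\hat p)$ because $\alpha<p\le\hat p$.

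For monotonicity, case a occurs only on an initial half-line of values of $\lambda$. In case b, adding the optimality inequalities for $\lambda<\lambda'$ gives $(\lambda'-\lambda)(1/\alpha(\lambda')-1/\alpha(\lambda))\le0$. □

The point $\alpha(0)$ is the breakpoint $p_{int}$ of [11], up to ties.

Let $B$ be an $m\times n$ matrix. A *$B$-leaf* is a set of points $w$ defined by

- $(p_i,u_i)\in\Delta_i$ for all $i$, with some of the $u_i$ fixed to 0 or 1, and
- $(p,Bu,x)\in\mathcal C$ for a closed convex set $\mathcal C$,

on which $\tilde F\ge z^*-\varepsilon$. These are the leaves of a PR tree when the constraints and cuts involve $u$ only through $Bu$, and branching is either on a single $u_i$ or on any disjunction in $(p,Bu,x)$. The number of constraints on $(p,x)$ is unrestricted.

Among the applications of [11], sensor placement and network design have $m=0$. The cardinality-constrained portfolio problem has $m=1$, with the non-diagonal part of the risk kept in $h$.

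**Theorem 4** *In the convex case with all $l_i\ge0$, let $M=\lceil2V/\varepsilon\rceil$. There is a set $\mathcal A_B$ of at most $(2nM+1)^m$ translations, not depending on $X$ or $h$, such that $L(\mathcal A_B)\le L$ whenever $X$ is covered by $L$ $B$-leaves. Rule W with this set then stops after at most*

$$L\,\big(\Lambda+m\log_2(2nM+1)\big)$$

*rounds. If $m=0$, the translation $a_i=\alpha_i(0)$ satisfies $L(a)\le L$, so Theorem 2 applies as well.*

*Proof* For $\mu\in\mathbb R^m$ put $a_i(\mu)=\alpha_i((B^T\mu)_i)$. Divide each $\mathcal P_i$ into $M$ equal parts, and let $\bar a(\mu)$ be $a(\mu)$ rounded down to this grid. Define $\mathcal A_B=\{\bar a(\mu):\mu\in\mathbb R^m\}$.

By monotonicity, $\bar a_i(\mu)$ is determined by comparing $(B^T\mu)_i$ with at most $M$ thresholds. Thus $\bar a$ is constant on each relatively open face of an arrangement of at most $nM$ hyperplanes in $\mathbb R^m$. The number of faces is at most $\sum_{k\le m}2^k\binom{nM}{k}\le(2nM+1)^m$.

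Fix a $B$-leaf whose intersection $Y$ with $X$ is nonempty. Let $Q$ be the polytope of pairs $(p,u)$ given by the first condition defining the leaf. The set $\mathcal C'=\operatorname{conv}\{(p,Bu,x):w\in Y\}$ is compact and contained in $\mathcal C$. For $y\in\mathbb R^m$ define

$$\Phi(y)=\min\{\tilde F(p,u,x):(p,u)\in Q,\ (p,Bu+y,x)\in\mathcal C'\}.$$

The objective is convex and continuous, and $Q$ and $\mathcal C'$ are compact. Hence $\Phi$ is proper, convex and lower semicontinuous, and so it is the supremum of its affine minorants. Since $\Phi(0)\ge z^*-\varepsilon$, there is $\mu$ with

$$\Phi(y)\ge z^*-\tfrac32\varepsilon+\mu^Ty\qquad\text{for all }y .$$

Let $\lambda=B^T\mu$ and $w\in\operatorname{conv}Y$. For each unfixed block choose $u_i'$ by Lemma 3. For each fixed block take $u_i'=u_i$, in which case (15) holds with equality. Then $(p,u',x)$ is feasible in the definition of $\Phi(B(u-u'))$. Summing (15),

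$$F_{a(\mu)}(w)\ge\tilde F(p,u',x)-\lambda^T(u-u')\ge\Phi(B(u-u'))-\mu^TB(u-u')\ge z^*-\tfrac32\varepsilon .$$

So $a(\mu)$ fathoms $Y$, which proves the last statement of the theorem.

It remains to account for rounding. As a function of $\alpha$, $T_\alpha(p,u)$ is Lipschitz, with derivative $(1-u)(f'(\hat p)-f'(\alpha))$ almost everywhere. Rounding therefore changes the term of block $i$ by at most $V_i/M$, and $F_a(w)$ by at most $\varepsilon/2$. Hence $\bar a(\mu)$ also fathoms $Y$, and Theorem 3 completes the proof. □

No bound on the multipliers is required, and the algorithm never asks the master for dual information. Taking $B=I$ covers PR trees with arbitrary disjunctions and cuts, with $m=n$. The price is that Rule W stores a weight for each member of $\mathcal A_B$. This work, done outside the masters, is polynomial in $n$ and $V/\varepsilon$ for fixed $m$, but exponential in $m$.

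## 5 Limits of the approach

An *oracle method* knows the costs, their domains and $\varepsilon$. It learns about $X$ only by submitting a model and receiving an optimal solution of the master, with ties broken by the oracle. It may be randomized, may discard cuts, and has unlimited computing power. It *succeeds* when it submits a certificate. Rules S and W are oracle methods.

### 5.1 The dependence on the linking constraints

**Proposition 1** *Let $m,L,k\ge1$ and $\varepsilon\le(8kmL)^{-2}$. For every oracle method using at most $k$ pieces per block, there is an instance with $n=m$ and $f_i(p)=p^2$ on $[0,1]$ such that $X$ is covered by $L$ $I$-leaves, while the method succeeds within $mL/2$ masters with probability at most $1/3$.*

*Proof* Draw $\theta_{ij}$ independently and uniformly from $[0,1]$, for $i\le m$ and $j\le L$. Let $X$ consist of $\nu=mL$ points $w^{ij}$: in $w^{ij}$ only block $i$ is active, $p_i=\theta_{ij}$, and $h(x)=x=-\theta_{ij}^2$. Then $z^*=0$. For each $j$, $\tilde F$ vanishes on $\operatorname{conv}\{w^{1j},\dots,w^{mj}\}$, and these sets are the required leaves.

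A certificate must have error at most $\varepsilon$ at every $\theta_{ij}$. If two points $s,t$ of one piece both have error at most $\varepsilon$, then $(s-t)^2/2=J(s,t)\le2\varepsilon$. A fixed model is therefore accurate enough at a given $\theta_{ij}$ with probability at most $2k\sqrt\varepsilon\le1/(4\nu)$.

Fix the random seed, a number $\tau<\nu/2$, and one of the $\nu^\tau$ possible sequences of indices of the first $\tau$ answers. The model submitted after those answers depends only on the corresponding $\theta_{ij}$. It is accurate enough at all the others with probability at most $(4\nu)^{-(\nu-\tau)}$. The probability of success is thus at most

$$\textstyle\sum_{\tau<\nu/2}\nu^\tau(4\nu)^{-(\nu-\tau)}\le\sum_{\tau<\nu/2}4^{-(\nu-\tau)}\le1/3 .$$

Averaging over the seed, some choice of the $\theta_{ij}$ has the stated property. □

Take $k$ to be a sufficiently large constant times $(mL)^2$, and $\varepsilon=(8kmL)^{-2}$. Rule W then respects the limit on pieces and needs $O(mL\log(2mL))$ masters. In this model Theorem 4 is therefore tight up to its logarithmic factor.

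### 5.2 Two-dimensional semi-continuous variables

Perspective cuts are also defined when $p_i$ is a vector that is either zero or in a polytope, whereas the construction of [11] needs scalars. Theorem 1 needs scalars too. In the next statement each $g_i$ is a maximum of cuts, that is, of affine minorants of $f_i$.

**Proposition 2** *For all $n\ge1$ and $M\ge3$ there is a family of instances with $p_i\in\mathbb R^2$, convex $O(M^2)$-Lipschitz costs on a polygon in the unit disc, and $\varepsilon=1/2$, each having a certificate with $2n$ cuts. For every $T$ and every oracle method whose models have fewer than $nM/2$ cuts, on some instance of the family the method succeeds within $T$ masters with probability at most $T\exp(-n/(2M))$.*

*Proof* Let each domain be a regular $M$-gon inscribed in the unit circle. Put $\rho=\cos(\pi/M)$, $h=0$ and

$$f_i(p)=\max\{0,\|p\|-\rho\}/(1-\rho).$$

The cost is 1 at each vertex and 0 at the midpoint of any two distinct vertices. Consequently, a cut is positive at no more than one vertex.

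A *configuration* switches each block off or places it at a vertex. Draw vertices $y_1,\dots,y_n$ independently and uniformly, and let $X_y$ consist of the configurations with $p_i=y_i$ for at least one $i$. Then $z^*=1$, and $g_i^*(p)=\max\{0,\,y_i^Tp-\rho\}/(1-\rho)$ is a certificate with $2n$ cuts.

Let $g$ have fewer than $nM/2$ cuts. More than $n/2$ blocks have fewer than $M$ cuts, and each of these has a vertex where $g_i\le0$. Define $w(g)$ by activating exactly the blocks that have such a vertex, each at its first vertex minimizing $g_i$. This point minimizes $G$ over all configurations, and $G(w(g))\le0$. For fixed $g$,

$$\Pr[w(g)\notin X_y]\le(1-1/M)^{n/2}\le\exp(-n/(2M)).$$

Let the oracle return $w(g)$ whenever it is feasible; in that event $g$ is not a certificate. Fix the seed, and consider the first $T$ models submitted if every answer is $w(g)$. They do not depend on $y$. Unless one of those answers is infeasible, the actual run submits the same models and does not succeed. A union bound and averaging complete the proof. □

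For fixed $0<\gamma<1$, take $M=\lceil n^{1-\gamma}\rceil$. Lipschitz constants and inverse accuracy are then polynomial in $n$. Even so, getting within a factor smaller than $n^{1-\gamma}/4$ of the smallest certificate, using only masters of that size, requires $\exp(\Omega(n^\gamma))$ of them.

## 6 Conclusions

For MINLPs whose univariate costs are Lipschitz and convex or concave, the pieces need not be placed with any knowledge of the constraints. Sampling blocks by their midpoint defect gives a certificate whose expected size is within $O(\Lambda^2)$ of the smallest one. In the convex case the same defect connects the cut loop to enumeration: a leaf of an AP²R tree can account for at most $\Lambda$ rounds. The translations of [11] also measure what a PR tree gains from $m$ linking forms, since matching it costs $O(m\log(2nV/\varepsilon))$ further rounds per leaf.

These results bound the number and the size of the masters. Each master is still a mixed-integer program, and we make no claim about running time or practical performance. Three questions remain open: whether the factor $\Lambda^2$ can be reduced, whether Theorem 4 can be attained with bookkeeping polynomial in $m$, and what is possible when nonlinear constraints are approximated as well.
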